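# When Can Bagging Improve an Unbiased Estimator for Every Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mihelich, Dognin, Shu and Blot showed that bagging improves the unbiased sample variance of a large sample only when the kurtosis exceeds $3/2$. Even then, the relative gain is $O(1/n)$, and the number of bags must be of order $n$. We determine how far these restrictions can be lifted by passing to another unbiased estimator, namely an arbitrary U-statistic of order $d$. If $d\le c\sqrt n$, there is always a two-point distribution for which bagging does not reduce the Mean Squared Error (MSE). A reduction by a fixed fraction under every distribution becomes possible exactly when $d/\sqrt n$ exceeds an explicit constant $\omega_c=0.698\ldots$. Above this threshold, we construct U-statistics that a bounded number of ordinary bootstrap samples improves under every distribution. For $d\sim\omega\sqrt n$, we find the best MSE ratio exactly when $\omega\le1.1$, and within a factor $3/2$ for larger $\omega$.

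## 1 Introduction

Bagging [2] replaces an estimator by its average over $N$ samples drawn with replacement from the data. Whether this lowers the MSE depends on the estimator and on the distribution [3, 4, 5]. The user knows the first but not the second, so a guarantee that holds for every distribution would be the most useful kind.

Mihelich, Dognin, Shu and Blot [9] worked out the case of the unbiased sample variance. With infinitely many bags, its MSE changes by $(3\mu_2^2-2\mu_4)/n^2+o(n^{-2})$, where $\mu_k$ is the $k$-th central moment. Bagging therefore hurts when the kurtosis is below $3/2$. When it helps, it removes a fraction $O(1/n)$ of the MSE, and at least $n/2$ bags of size $n$ are needed to break even.

The closest general study is that of Buja and Stuetzle [4]. Their expansions for U-statistics of fixed order show that bagging lowers the variance often, but not always. Kernels of growing order appear in work on the limit laws of ensembles [12] and on the exact variance under sampling without replacement [10]. To our knowledge, it was not known which orders allow bagging to improve a U-statistic under all distributions at once, or how large the improvement can be.

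We make three contributions.

- We show that an exception like the kurtosis condition is unavoidable for every U-statistic of order $d\le c\sqrt n$. This holds in finite samples, for every batch size and number of bags.
- We find the sharp threshold $d\approx0.698\sqrt n$ above which bagging can remove a fixed fraction of the MSE under every distribution. We also bound the best fraction, exactly so for $d\le1.1\sqrt n$.
- We construct estimators above the threshold for which all three restrictions in [9] disappear. The gain holds for every distribution, is a constant fraction, and needs only $O(1)$ bags.

Section 2 treats small orders, Section 3 gives the threshold and the construction, and Section 4 contains examples. The proofs are in the supplementary material.

## 2 Bagged U-Statistics: Always an Exception at Small Order

### 2.1 Notations, Definitions

Let $L=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P$ on $\mathbb R$, with empirical distribution $P_n$. A *kernel of order* $d\le n$ is a symmetric measurable function $h:\mathbb R^d\to\mathbb R$. It defines a parameter and an unbiased estimator,
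$$\theta(P)=\mathbb E\,h(X_1,\dots,X_d),\qquad \hat\theta(L)=\binom nd^{-1}\sum_{i_1<\dots<i_d}h(X_{i_1},\dots,X_{i_d}).$$
Every symmetric estimator that is unbiased for all $P$ has this form for some $d\le n$.

The bagged estimator $\tilde\theta$ averages this U-statistic over $N$ independent bags, each made of $m\ge d$ draws from $P_n$. Given $L$, each term has mean $\theta(P_n)$. The decomposition of [9, Theorem 2.1] thus reads
$$\mathrm{MSE}(\tilde\theta)=\frac FN+G,\qquad G=\mathbb E\big(\theta(P_n)-\theta(P)\big)^2,\tag{1}$$
where $F$ is the expected conditional variance of one term. We write $S=\mathrm{MSE}(\hat\theta)$.

Let $R(n,d)$ be the infimum of the numbers $r$ such that, for some kernel of order $d$ and some $m$ and $N$,
$$\mathrm{MSE}(\tilde\theta)<r\,\mathrm{MSE}(\hat\theta)\tag{2}$$
for every $P$, other than a point mass, under which both sides are finite. The inequality is strict in order to exclude trivial cases such as constant kernels. The sample mean shows that $R(n,d)\le1$.

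### 2.2 A Distribution Where Bagging Does Not Help

Fix $a_0\ne a_1$, write $q=1-p$, and put $f(p)=\theta(q\delta_{a_0}+p\delta_{a_1})$. This is a polynomial of degree at most $d$.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. If $d\le c\sqrt n$, then for every kernel and all $a_0\ne a_1$, some distribution with support $\{a_0,a_1\}$ satisfies*
$$\mathrm{MSE}(\tilde\theta)\ \ge\ \mathrm{MSE}(\hat\theta)+\frac1{32n^2}\max_{0\le p\le1}\big(pq\,f''(p)\big)^2$$
*for all $m$ and $N$. In particular, $R(n,d)=1$.*

The exceptional distribution is the one where the bias of $\tilde\theta$ is largest in absolute value. The derivative of the bias vanishes there, and so does the leading term of the variance reduction. This reasoning is related to the differential inequalities used in second-order admissibility [7].

### 2.3 Fixed Kernels

For a fixed kernel, both sides of the kurtosis dichotomy persist. Call $\theta$ *linear* if $\theta(P)=\int\theta(\delta_x)\,dP(x)$ for all finitely supported $P$.

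**Proposition 2.2.** *Fix a kernel for which $\theta$ is not linear. Then $\lim_n n^2(G-S)$ is positive for some finitely supported distribution and negative for another.*

## 3 U-Statistics of Order $\sqrt n$

### 3.1 The Threshold

Define
$$\rho(\omega)=e^{-\omega^2}+\frac{2}{(1+e^{\omega^2/2})^2}.$$
This function decreases from $3/2$ to $0$. With $y=e^{-\omega^2/2}$, it can also be written
$$\rho(\omega)=y^2+\frac{(1-y)^2}{\cosh\omega^2-1}.\tag{3}$$
Let $\omega_c=0.698\ldots$ solve $\rho(\omega)=1$, which amounts to $y^4+2y^3+2y^2-2y=1$. Let $\omega_1=1.103\ldots$ solve $y^3+y^2+y=1$.

**Theorem 3.1.** *Let $n\to\infty$ with $d/\sqrt n\to\omega\in(0,\infty)$.*

1. *If $\omega\le\omega_c$, then $R(n,d)\to1$.*
2. *If $\omega_c<\omega\le\omega_1$, then $R(n,d)\to\rho(\omega)<1$.*
3. *If $\omega>\omega_1$, then*
$$\frac1{\cosh\omega^2}\le\liminf R(n,d)\le\limsup R(n,d)\le\rho(\omega)\le\frac{3}{2\cosh\omega^2}.$$

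The upper bound $\rho(\omega)$ needs only the standard bootstrap and a number of bags that does not grow with $n$.

**Theorem 3.2.** *Let $d/\sqrt n\to\omega\in(0,\infty)$ and $r>\rho(\omega)$. There is an $N_0$ such that, for all large $n$, some bounded kernel of order $d$ satisfies (2) with $m=n$, for all $N\ge N_0$ and every $P$ other than a point mass.*

### 3.2 Asymptotic Analysis and Comparison of Estimators

We explain where $\rho$ comes from. On the scale $n^{-1/2}$, a two-point model becomes the model in which one observes $x+Z$, with $Z\sim\mathcal N(0,1)$. The polynomial $f$ becomes a function $\varphi$ whose frequencies are at most $\omega$, and the two errors become
$$S_\varphi(x)=\sum_{k\ge1}\frac{\varphi^{(k)}(x)^2}{k!},\qquad G_\varphi(x)=\mathbb E\big(\varphi(x+Z)-\varphi(x)\big)^2.\tag{4}$$
For $\varphi(x)=\cos\omega x$, the largest value of $G_\varphi/S_\varphi$ is $\rho(\omega)$. The lower bound compares an arbitrary $\varphi$ with this cosine.

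The Gaussian approximation fails when $np$ or $nq$ stays bounded. For the lower bound, we show that every sequence of polynomials has a usable limit away from these regions. For the upper bound, we make the polynomial oscillate much faster inside them, at an arbitrarily small cost elsewhere.

### 3.3 Construction of the Estimator

The construction uses a small $\varepsilon\in(0,1)$, a number $\tau<1$ close to $1$, and a small $\gamma>0$, chosen in that order.

1. Put $\displaystyle\Phi(x)=x+\varepsilon\sum_{l\ge1}\frac{\tau^l\sin 2lx}{2l^2}$, and define $x_j$ by $\Phi(x_j)=(j-\tfrac12)\pi/d$.
2. Put $f(p)=2^{d-1}\prod_{j=1}^d(1-2p-\cos x_j)$.
3. Let $h_0$ be the symmetric function on $\{0,1\}^d$ whose mean under i.i.d. Bernoulli$(p)$ inputs is $f(p)$.
4. Enumerate the rationals as $t_1,t_2,\dots$ and take the kernel
$$h(v_1,\dots,v_d)=\sum_{j\ge1}\gamma^j\,h_0(\mathbf 1_{v_1\le t_j},\dots,\mathbf 1_{v_d\le t_j}).$$

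For $\varepsilon=0$, $f$ is a Chebyshev polynomial. The perturbation moves a few of its zeros toward $0$ and $1$. Placing zeros at the quantiles of a density is a standard device in weighted approximation [11].

## 4 Examples

**Sample variance.** On $\{0,1\}$ we have $f(p)=pq$, and the bias is $-pq/n$. Theorem 2.1 selects $p=1/2$, where the kurtosis is $1$ and
$$\frac GS=\frac{(n-1)(3n-2)}{2n^2}\longrightarrow\frac32=\rho(0).$$

**Third central moment.** Here $f(p)=pq(q-p)$, and the bias is again proportional to $f$. Theorem 2.1 selects $pq=1/6$, where the kurtosis is $3$. So the exceptional distribution need not have low kurtosis.

**Best ratios.** Theorem 3.1 gives the following values.

| $\omega$ | $\le0.698$ | $0.8$ | $0.9$ | $1$ | $1.1$ |
|---|---|---|---|---|---|
| $\lim R(n,d)$ | $1$ | $0.881$ | $0.765$ | $0.653$ | $0.548$ |

## 5 Conclusion

The kurtosis condition of [9] is one instance of an obstruction shared by all unbiased estimators of small order. A fixed relative gain under every distribution becomes possible at order $0.698\ldots\sqrt n$, and a bounded number of bags then suffices. Our kernels depend on $n$ and are meant as extremal examples rather than practical estimators.

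Two questions remain open. We do not know whether $\rho(\omega)$ is the exact limit for $\omega>\omega_1$. We also do not exclude a uniform gain that vanishes as $n\to\infty$ when $c\sqrt n<d\le\omega_c\sqrt n$.

## References

1. R. P. Boas. *Entire Functions*. Academic Press, 1954.
2. L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.
3. P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.* 30, 2002.
4. A. Buja and W. Stuetzle. Observations on bagging. *Statistica Sinica* 16, 2006.
5. S. X. Chen and P. Hall. Effects of bagging and bias correction on estimators defined by estimating equations. *Statistica Sinica* 13, 2003.
6. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
7. J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9, 1981.
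8. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
9. M. Mihelich, C. Dognin, Y. Shu and M. Blot. A characterization of mean squared error for estimator with bagging. arXiv:1908.02718, 2019.
10. Y. Su, M. Ye, Y. Wang, J. Guo and Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469, 2026.
11. V. Totik. *Weighted Approximation with Varying Weight*. Lecture Notes in Math. 1569, Springer, 1994.
12. Z. Zhou, L. Mentch and G. Hooker. V-statistics and variance estimation. arXiv:1912.01089, 2019.

---

# Supplementary Material

## A Proof of Theorem 2.1

We begin with notation used throughout. Let $K\sim\mathrm{Bin}(n,p)$ and $Z_p=(K-np)/\sqrt{npq}$. For a polynomial $g$, write
$$g_p(z)=g\big(p+z\sqrt{pq/n}\big).$$
The bias $\beta(p)=\mathbb Ef(K/n)-f(p)$ is a polynomial of degree at most $d$ that vanishes at $0$ and $1$. Put $w_k=n^k/(n(n-1)\cdots(n-k+1))$. Hoeffding's variance formula [8] gives
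$$S(p)=\sum_{k=1}^d\frac{w_k}{k!}f_p^{(k)}(0)^2,\tag{5}$$
$$G(p)=\mathbb E\big(f_p(Z_p)-f_p(0)\big)^2=\beta(p)^2+\sum_{k=1}^d\frac{w_k}{k!}\big(f_p^{(k)}(0)+\beta_p^{(k)}(0)\big)^2.\tag{6}$$
For (6), note that by completeness of $K$, the statistic $f(K/n)$ is the U-statistic with mean $f+\beta$.

We have $1\le w_k\le e^{d^2/n}$ for $k\le d\le n/2$. The usual bound on the binomial moment generating function gives
$$\mathbb Ee^{t|Z_p|}\le2\exp(e^t)\qquad(t\ge0,\ npq\ge1).\tag{7}$$
For an entire function $\psi$, Cauchy's estimate on a circle of radius $k/\nu$ gives
$$|\psi(z)|\le Me^{\nu|z|}\ \text{ on }\mathbb C\quad\Longrightarrow\quad|\psi^{(k)}(z)|\le M(e\nu)^ke^{\nu|z|}.\tag{8}$$

**Lemma A.1.** *Let $g$ be a polynomial and $J\ge0$ an integer. Suppose that $H(w)=(w(1-w))^Jg(w)$ has degree at most $\nu\sqrt n$, and that $|H|\le M$ on $[0,1]$. Then for $p\in(0,1)$ and $z\in\mathbb C$:*

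1. $|H_p(z)|\le Me^{\nu|z|}$;
2. $(pq)^J|g_p(z)|\le Me^{16\nu|z|}\min\{4^J,\ e^{4J|z|/\sqrt{npq}}\}$.

*Proof.* Item 1. Bernstein's ellipse inequality [6, Ch. 4] states that $|H(w)|\le Me^{t\deg H}$ whenever $|w|+|1-w|\le\cosh t$ with $t\ge0$. For $w=p+z\sqrt{pq/n}$, Cauchy–Schwarz gives
$$(|w|+|1-w|)^2\le\frac{|w|^2}p+\frac{|1-w|^2}q=1+\frac{|z|^2}n\le\cosh^2\frac{|z|}{\sqrt n}.$$

Item 2. We have
$$(pq)^Jg_p(z)=\frac{H_p(z)}{(1-z/z_1)^J(1-z/z_2)^J},\qquad z_1=-\sqrt{np/q},\quad z_2=\sqrt{nq/p}.$$
For one of the three radii $t\in\{|z|,4|z|,16|z|\}$, neither $|z_1|$ nor $|z_2|$ lies in $(t/2,2t)$. On that circle, the denominator has modulus at least $4^{-J}$. The maximum principle gives the bound with $4^J$.

This implies the other bound when $|z|\ge\sqrt{npq}/2$. For smaller $|z|$, use item 1 and $|1-z/z_i|^{-1}\le e^{2|z|/\sqrt{npq}}$, which holds because $|z_i|\ge\sqrt{npq}$. ∎

*Proof of Theorem 2.1.* By (1), it suffices to bound $G-S$. If $f''\equiv0$, then $\beta\equiv0$ and $G=S$. Otherwise, scale $f$ so that $\max pq|f''|=n$, and put $\nu=d/\sqrt n\le c\le1/2$. Lemma A.1 with $g=f''$ and $J=1$, followed by (8), gives
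$$|f_p^{(k)}(z)|\le4(16e\nu)^{k-2}e^{16\nu|z|}\qquad(k\ge2).\tag{9}$$

Let $p_0$ maximize $pq|f''|$. By Markov's inequality [6, Ch. 4], the derivative of $pqf''$ is bounded by $2d^2n$ on $[0,1]$. Hence $p_0,q_0\ge1/(2d^2)$, so $np_0q_0\ge1$. Taylor's formula, (7) and (9) yield
$$|\beta(p_0)|=|\mathbb Ef_{p_0}(Z_{p_0})-f_{p_0}(0)|\ge\tfrac12-C\nu,$$
with $C$ absolute. So $M:=\max_{[0,1]}|\beta|\ge1/4$ if $c$ is small.

Let $p\in(0,1)$ maximize $|\beta|$. Then $\beta_p'(0)=0$. Lemma A.1 with $J=0$ and (8) give $|\beta_p^{(k)}(0)|\le M(e\nu)^k$. Subtracting (5) from (6), we obtain for small $c$
$$G(p)-S(p)\ge M^2-8e^{\nu^2}M\sum_{k\ge2}\frac{(16e\nu)^{k-2}(e\nu)^k}{k!}\ge M^2-C\nu^2M\ge\frac{M^2}2\ge\frac1{32}.\qquad∎$$

## B Proof of Proposition 2.2

Take a smallest finite support on which $\theta$ is not linear. View $\theta$ as a polynomial on the simplex of probabilities $(p_1,\dots,p_k)$. With $D_{ij}=\partial_i-\partial_j$, put
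$$\Gamma(\theta,g)=\sum_{i<j}p_ip_j\,D_{ij}\theta\,D_{ij}g,\qquad b=\frac12\sum_{i<j}p_ip_jD_{ij}^2\theta.$$
The difference $W=\theta(P_n)-\hat\theta$ is a U-statistic of order $d$. Its mean is the polynomial $b/n+O(n^{-2})$, with the error understood coefficientwise. Hoeffding's covariance formula gives
$$G-S=\mathbb EW^2+2\,\mathrm{Cov}(\hat\theta,W)=\frac{b^2+2\Gamma(\theta,b)}{n^2}+O(n^{-3}).$$

By minimality, $b$ and $\theta_0=\theta-\int\theta(\delta_x)\,dP(x)$ vanish on the boundary of the simplex. Let $d\pi=dp/(p_1\cdots p_k)$. For a polynomial $g$ that vanishes on the boundary,
$$\int\Gamma(\theta,g)\,d\pi=-2\int bg\,d\pi.$$
To see this, integrate each term by parts in the direction $e_i-e_j$, along which $p_ip_j/(p_1\cdots p_k)$ is constant. The integrals converge because $g$ is divisible by $p_1\cdots p_k$.

The same identity holds with $\theta_0$ in place of $\theta$. Taking $g=\theta_0$ in it shows that $b\not\equiv0$. At a maximizer of $|b|$, we have $\Gamma(\theta,b)=0$, so the limit is positive. On the other hand,
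$$\int\big(b^2+2\Gamma(\theta,b)\big)d\pi=-3\int b^2d\pi<0,$$
so the limit is negative somewhere. ∎

## C Proof of Theorem 3.1

Let $\mathcal B_\omega$ be the class of entire functions of exponential type at most $\omega$ that are real and bounded on $\mathbb R$. Let $\|\cdot\|$ be the supremum norm on $\mathbb R$. We use three classical facts about $\psi\in\mathcal B_\omega$ (see [1, Chs. 6 and 11]).

- **Phragmén–Lindelöf:** $|\psi(z)|\le\|\psi\|e^{\omega|\mathrm{Im}\,z|}$. Bounded sequences in $\mathcal B_\omega$ therefore have locally uniformly convergent subsequences.
- **Paley–Wiener:** the Fourier transform of $\psi$, as a distribution, is supported in $[-\omega,\omega]$.
- **Duffin–Schaeffer:** $\psi'^2+\omega^2\psi^2\le\omega^2\|\psi\|^2$ on $\mathbb R$. In particular, $\|\psi'\|\le\omega\|\psi\|$.

We first pass to the Gaussian model (4).

**Lemma C.1.** *Let $d/\sqrt n\to\omega$. Suppose that for infinitely many $n$, a nonconstant polynomial $f$ of degree at most $d$ satisfies $G\le rS$ on $(0,1)$. Then there is a nonconstant $\varphi$ with $\varphi'\in\mathcal B_\omega$ and $G_\varphi\le rS_\varphi$ on $\mathbb R$.*

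*Proof. Step 1: choice of a point.* Put $g=f'$ and $M_{n,J}=\max_{[0,1]}(npq)^J|g(p)|$. Let $p_{n,J}$ be a maximizer, and let $V_{n,J}$ be the value of $npq$ there. We claim that
$$\sup_{J\ge1}\ \limsup_n\ V_{n,J}/J^2=\infty.\tag{10}$$

Suppose that the left side is at most $C$, and scale $g$ so that $M_{n,0}=1$. Since $M_{n,J}\le V_{n,J}M_{n,J-1}$, we get $\limsup_nM_{n,J}\le C^JJ!^2$. Also, $V_{n,0}\le M_{n,1}$ is bounded. After exchanging $p$ and $q$ where necessary, $np_{n,0}$ is bounded.

The function $\psi_n(z)=g\big(\sin^2(z/(2\sqrt n))\big)$ lies in $\mathcal B_{d/\sqrt n}$. It has norm $1$, attained at a point that stays bounded. A subsequence thus converges to a nonzero $\psi\in\mathcal B_\omega$. At $p=\sin^2(t/(2\sqrt n))$ we have $npq\to t^2/4$, so
$$|\psi(t)|\le(4CJ^2/t^2)^J\qquad\text{for all }J\ge1\text{ and real }t\ne0.$$
Taking $J=\lfloor|t|/(2e\sqrt C)\rfloor$ shows that $\psi$ decays exponentially. Its Fourier transform is then analytic and compactly supported, so $\psi=0$. This contradiction proves (10).

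*Step 2: the limit.* By (10), we can choose a subsequence and $J=J_n\ge1$ such that $p=p_{n,J}$ satisfies $J/\sqrt{npq}\to0$. In particular, $npq\to\infty$ and $J=o(\sqrt n)$. Rescale $f$ and add a constant so that $\varphi_n=f_p$ satisfies $\varphi_n(0)=0$ and $\varphi_n'(0)=1$.

Apply Lemma A.1 with $M=|H(p)|$ and $\nu=(d+2J)/\sqrt n\to\omega$. Item 2 gives $|\varphi_n'(z)|\le e^{C|z|}$, so a subsequence of $\varphi_n$ converges locally uniformly to some $\varphi$ with $\varphi'(0)=1$. Moreover,
$$\frac{H_p(z)}{H(p)}=\Big(1+\frac{(q-p)z}{\sqrt{npq}}-\frac{z^2}n\Big)^J\varphi_n'(z)\longrightarrow\varphi'(z).$$
The maximality of $p$ gives $|\varphi'|\le1$ on $\mathbb R$, and item 1 gives $|\varphi'(z)|\le e^{\omega|z|}$. Hence $\varphi'\in\mathcal B_\omega$.

*Step 3: the inequality.* Fix $x\in\mathbb R$ and put $p'=p+x\sqrt{pq/n}$. Then $p'q'/(pq)\to1$, so $f_{p'}(z)\to\varphi(x+z)$ locally uniformly, with a uniform bound $Ce^{C|z|}$. By (5), (8) and dominated convergence, $S(p')\to S_\varphi(x)$. By the central limit theorem and (7), $G(p')\to G_\varphi(x)$. ∎

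The next two lemmas are equalities for $\cos\omega x$. Put
$$y=e^{-\omega^2/2},\qquad\sigma^2=\cosh\omega^2-1=\frac{(1-y^2)^2}{2y^2},\qquad\|\psi\|_*^2=\sum_{k\ge2}\frac{\psi^{(k)}(0)^2}{k!}.$$

**Lemma C.2.** *If $\psi''\in\mathcal B_\omega$, then $\|\psi\|_*\le\sigma\|\psi''\|/\omega^2$.*

*Proof.* We may assume $\|\psi''\|=\omega^2$. Put $s=\omega^2$ and $t_k=\psi^{(k)}(0)/\omega^k$. The Duffin–Schaeffer inequality gives $t_k^2+t_{k+1}^2\le1$ for $k\ge2$. The numbers
$$T_k=\int_0^se^{v-s}\frac{v^{k-1}}{(k-1)!}\,dv$$
are nonnegative and satisfy $T_k+T_{k+1}=s^k/k!$. Therefore
$$\|\psi\|_*^2=T_2t_2^2+\sum_{k\ge3}T_k(t_{k-1}^2+t_k^2)\le\sum_{k\ge2}T_k=\sum_{j\ge1}\frac{s^{2j}}{(2j)!}=\sigma^2.\qquad∎$$

**Lemma C.3.** *Let $\varphi'\in\mathcal B_\omega$ and $\beta(x)=\mathbb E\varphi(x+Z)-\varphi(x)$. Then $\beta\in\mathcal B_\omega$ and $\|\varphi''\|\le\omega^2\|\beta\|/(1-y)$.*

*Proof.* We follow the classical Fourier series proof of Bernstein's inequality. Taylor's formula gives $\beta=\Lambda*\varphi''$, where $\Lambda(t)=\mathbb E(Z-|t|)_+$. Thus $\beta\in\mathcal B_\omega$. The Fourier transform of $\Lambda$ is $1/\mu$, where
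$$\mu(\xi)=\frac{\xi^2}{1-e^{-\xi^2/2}}=2v+2v\coth v,\qquad v=\frac{\xi^2}4.$$
Since $v\coth v$ is increasing and convex for $v\ge0$, the even function $\mu$ is convex.

Fix $\omega'>\omega$ and expand $\mu(\xi)=\sum_jc_je^{ij\pi\xi/\omega'}$ on $[-\omega',\omega']$. For $j\ne0$, two integrations by parts give
$$(-1)^jc_j=\frac{\omega'}{(j\pi)^2}\int_0^{\omega'}\mu''(\xi)\Big(1-(-1)^j\cos\frac{j\pi\xi}{\omega'}\Big)d\xi\ \ge0.$$
Also $c_0>0$, so $\sum|c_j|=\mu(\omega')$.

The integrable function $\sum_jc_j\Lambda(\cdot+j\pi/\omega')$ has Fourier transform $1$ on a neighborhood of the spectrum of $\varphi''$. Convolving it with $\varphi''$ gives $\varphi''=\sum_jc_j\beta(\cdot+j\pi/\omega')$. Hence $\|\varphi''\|\le\mu(\omega')\|\beta\|$. Let $\omega'\downarrow\omega$. ∎

*Proof of Theorem 3.1.* The upper bounds follow from $R\le1$ and Theorem 3.2, which is proved in Section D. For the last inequality of item 3, note that
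$$2\rho(\omega)\cosh\omega^2=(1+y^4)\Big(1+\frac2{(1+y)^2}\Big)\le1+y+\frac2{1+y}\le3.$$

For the lower bounds, suppose that $\liminf R(n,d)<r<1$. Restrict (2) to distributions on $\{0,1\}$ and use (1). Strictness makes $f$ nonconstant, so Lemma C.1 gives a nonconstant $\varphi$ with $G_\varphi\le rS_\varphi$.

Its bias $\beta$ is not identically zero. Otherwise $\varphi$ would be affine by Lemma C.3, and then $G_\varphi=S_\varphi>0$. Scale $\varphi$ so that $\sup\beta=\|\beta\|=1$, and choose $x_j$ with $\beta(x_j)\to1$. Replace $\varphi$ by a locally uniform limit of $\varphi(x_j+\cdot)-\varphi(x_j)$. The inequality $G_\varphi\le rS_\varphi$ persists by dominated convergence. Now $\beta(0)=\|\beta\|=1$ and $\beta'(0)=0$.

Lemmas C.2 and C.3 give
$$\|\beta\|_*\le\sigma,\qquad t:=\|\varphi\|_*\le\frac\sigma{1-y}.$$
We have $S_\varphi(0)=\varphi'(0)^2+t^2$. The Hermite expansion of $\varphi(Z)$ and the triangle inequality give
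$$G_\varphi(0)=\beta(0)^2+\sum_{k\ge1}\frac{(\varphi+\beta)^{(k)}(0)^2}{k!}\ge1+\varphi'(0)^2+(t-\sigma)_+^2.$$
Since $r<1$, it follows that $t>0$ and
$$r\ge\frac{1+(t-\sigma)_+^2}{t^2}.$$

The right side decreases on $(0,\sigma+1/\sigma]$ and increases afterward. Its minimum is $1/(1+\sigma^2)=1/\cosh\omega^2$, which proves item 3.

The condition $\sigma/(1-y)\le\sigma+1/\sigma$ is equivalent to $y^3+y^2+y\ge1$, that is, to $\omega\le\omega_1$. In that case, $r$ is at least the value at $t=\sigma/(1-y)$, which is $\rho(\omega)$ by (3). Thus $\liminf R(n,d)\ge\min\{1,\rho(\omega)\}$, which proves items 1 and 2. ∎

## D Proof of Theorem 3.2

Take $\Phi$ and $f$ from Section 3.3, and put $u(x)=-\varepsilon\sum_{l\ge1}\tau^l\cos(2lx)/(2l^2)$. Then $\Phi'+iu'=1-\varepsilon\log(1-\tau e^{2ix})$. On the real line, this gives
$$\Phi'\ge1-\varepsilon,\qquad|u'|\le2\varepsilon,\qquad\Phi'(0)=1+\varepsilon\log\frac1{1-\tau}.\tag{11}$$
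Below, the constants $c,C$ may depend on $\omega,\varepsilon,\tau$, and $n$ is large. Since $f(1-p)=(-1)^df(p)$, it suffices to compare the errors for $p\le1/2$.

**Lemma D.1.** *Uniformly in some fixed strip around the real axis,*
$$f\big(\sin^2(x/2)\big)=\cos(d\Phi(x))\,\exp\big(d\,u(x)+O(1/d)\big).$$

*Proof.* Define $x_j$ for $1\le j\le2d$ by the same formula, so that $x_{2d+1-j}=2\pi-x_j$. The Chebyshev factorization is $\cos d\Phi(x)=2^{d-1}\prod_{j\le d}(\cos\Phi(x)-\cos\Phi(x_j))$. Writing each difference of cosines as a product of sines gives
$$f(\sin^2(x/2))=\cos(d\Phi(x))\exp\sum_{j=1}^{2d}\ell(x,x_j),\qquad\ell(x,t)=\log\frac{\sin\frac{x-t}2}{\sin\frac{\Phi(x)-\Phi(t)}2}.$$
The function $\ell$ is real analytic and $2\pi$-periodic in each variable, so it extends to a complex neighborhood of the torus. The points $\Phi(x_j)$ are equally spaced. The midpoint rule in the variable $\Phi(t)$ therefore gives, uniformly in a strip,
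$$\sum_j\ell(x,x_j)=\frac d\pi\int_0^{2\pi}\ell(x,t)\Phi'(t)\,dt+O(1/d).$$
For real $x$, insert the series $\log|2\sin(v/2)|=-\sum_{k\ge1}\cos(kv)/k$. The denominator of $\ell$ contributes $0$ to the integral, and the numerator contributes $\pi u(x)$. Analytic continuation extends this to the strip. ∎

For $p=\sin^2(x/2)$ with $x\in[0,\pi]$, define the amplitude $A(p)=e^{d\,u(x)}$. Since $u'(0)=u'(\pi)=0$, we have $|u'(x)|\le C\sin x$, and hence
$$A(p')\le A(p)\,e^{Cd|p'-p|}.\tag{12}$$

**Lemma D.2.** *For all $p\in(0,1)$ and $z\in\mathbb C$, we have $|f_p(z)|\le CA(p)e^{C|z|}$. If $m=n$, then $F(p)\le CA(p)^2\min\{1,np\}$.*

*Proof.* Let $w=p+z\sqrt{pq/n}$, and take square roots with nonnegative real part. Both $|\sqrt w-\sqrt p|$ and $|\sqrt{1-w}-\sqrt q|$ are at most $|z|/\sqrt n$. For $|z|\le\delta\sqrt n$, with $\delta$ a small constant, the equation
$$e^{ix'/2}=\sqrt{1-w}+i\sqrt w\tag{13}$$
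thus has a solution with $|x'-x|\le C|z|/\sqrt n$. It satisfies $\sin^2(x'/2)=w$, so Lemma D.1 gives the first bound. For $|z|>\delta\sqrt n$, use item 1 of Lemma A.1 together with $\max_{[0,1]}|f|\le CA(p)e^{Cd}$.

By (5) and (8), $S(p)\le CA(p)^2$. For $m=n$, we have $F(p)=\mathbb ES(K/n)$ and $S(0)=0$. So (12) gives
$$F(p)\le CA(p)^2\,\mathbb E\big[e^{C|K-np|/\sqrt n}\mathbf 1_{K\ge1}\big].$$
The expectation is bounded by Hoeffding's inequality. If $np\le1$, it is at most $\sum_{k\ge1}e^{Ck}(np)^k/k!\le Cnp$. ∎

**Lemma D.3.** *For every $\eta>0$, there are $\varepsilon$ and $\tau$ such that, for large $n$ and all $p\in(0,1/2]$,*
$$G(p)\le(\rho(\omega)+\eta)S(p),\qquad S(p)\ge cA(p)^2\min\{1,np\}.$$

*Proof. Choice of $\varepsilon$.* For $\varphi(z)=e^{az}\cos(bz+\alpha)$ with $b>0$, put $Q(a,b,\alpha)=G_\varphi(0)/S_\varphi(0)$. This is a continuous function. When $a=0$, writing $Y=e^{-b^2/2}$, we have
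$$G_\varphi(0)=Y^2S_\varphi(0)+(1-Y)^2\cos^2\alpha,\qquad S_\varphi(0)\ge(\cosh b^2-1)\cos^2\alpha.$$
So $Q(0,b,\alpha)\le\rho(b)$.

Also, $Q\to0$ as $b\to\infty$, uniformly in $\alpha$ and $|a|\le1$. Indeed, $G_\varphi(0)$ stays bounded, whereas
$$\varphi'(0)=a\cos\alpha-b\sin\alpha\quad\text{and}\quad\varphi''(0)=2a\varphi'(0)-(a^2+b^2)\cos\alpha$$
cannot both stay bounded. By compactness, we can fix $\varepsilon$ so that
$$Q(a,b,\alpha)\le\rho(\omega)+\eta/2\qquad\text{whenever }|a|\le2\varepsilon\omega,\ b\ge(1-\varepsilon)\omega.\tag{14}$$
By (11), the choice of $\tau$ can then make $\Omega=\omega\Phi'(0)$ as large as we wish. Assume $\Omega\ge1$.

If either conclusion failed, it would fail along some sequence $p_n=\sin^2(\xi_n/2)\le1/2$. We may assume that $\xi_n\to\xi$, that $d\Phi(\xi_n)\to\alpha$ modulo $2\pi$, and that $\lambda_n=np_n\to\lambda\in[0,\infty]$. Divide $f$ by $A(p_n)$.

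*Case $\lambda=\infty$.* Expanding (13) gives $x'=\xi_n+(z+o(1))/\sqrt n$, locally uniformly in $z$. By Lemma D.1,
$$f_{p_n}(z)\to\varphi(z)=e^{az}\cos(bz+\alpha),\qquad a=\omega u'(\xi),\quad b=\omega\Phi'(\xi).$$
The central limit theorem, (7) and Lemma D.2 give $G(p_n)\to G_\varphi(0)$. By (5) and Fatou's lemma, $\liminf S(p_n)\ge S_\varphi(0)>0$. By (11) and (14), neither conclusion fails.

*Case $\lambda<\infty$.* Since $u'(0)=0$, Lemma D.1 gives $f(t/n)\to\chi(t)=\cos(2\Omega\sqrt t)$, locally uniformly in $t\in\mathbb C$. By (12), $|f(k/n)|\le Ce^{Ck}$. Since $\mathbb P(K=k)\le\lambda_n^k/k!$, we may take limits term by term in $G$ and in $G/\lambda_n$.

If $\lambda=0$, then
$$G(p_n)/\lambda_n\to(\chi(1)-1)^2\le4,\qquad\liminf S(p_n)/\lambda_n\ge\chi'(0)^2=4\Omega^4.$$

If $\lambda>0$, put $v=2\Omega\sqrt\lambda$. Separating the event $K=0$ gives
$$\lim G(p_n)\le\min\{4,\ 4\lambda+(1-\cos v)^2\}\le4\min\{1,v^2\}.$$
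The first two terms of (5) give
$$\liminf S(p_n)\ge\lambda\chi'(\lambda)^2+\tfrac12\lambda^2\chi''(\lambda)^2\ge\Omega^2\Big[\sin^2v+\tfrac12\Big(\cos v-\frac{\sin v}v\Big)^2\Big].$$
The bracket is positive for $v>0$, is equivalent to $v^2$ at $0$, and is bounded away from $0$ at infinity. It is therefore at least $c_0\min\{1,v^2\}$ for an absolute constant $c_0\in(0,1]$.

In both subcases, the bound on $S$ holds and $\limsup G/S\le4/(c_0\Omega^2)$. Choose $\tau$ so that this is at most $\rho(\omega)$. ∎

*Proof of Theorem 3.2.* Write $r=\rho(\omega)+3\eta$. Lemmas D.2 and D.3 give $F\le CS$ on $[0,1]$. For $N\ge N_0=\lceil C/\eta\rceil$, it follows that
$$rS(p)-\big(G(p)+F(p)/N\big)\ge\eta S(p).\tag{15}$$

It remains to pass from two points to all distributions. Fix a large $n$. By (5), $S(p)/(pq)$ is a polynomial that is positive on $(0,1)$. It is also positive at $0$ and $1$, because all zeros of $f$, and hence of $f'$, lie in $(0,1)$. So $\eta S(p)\ge c_npq$ for some $c_n>0$.

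Let $P$ be arbitrary and put $p_j=P(X\le t_j)$. Let $D_j$ and $\tilde D_j$ be the errors of the unbagged and bagged estimators of $f(p_j)$, computed from the indicators $\mathbf 1_{X_i\le t_j}$. The errors of $\hat\theta$ and $\tilde\theta$ are $\sum_j\gamma^jD_j$ and $\sum_j\gamma^j\tilde D_j$.

There is a constant $C_n$, independent of $P$, $j$ and $N$, such that
$$|D_j|,\ |\tilde D_j|\le C_n,\qquad\mathbb E|D_j|,\ \mathbb E|\tilde D_j|\le C_np_jq_j.$$
Indeed, if $p_j\le1/2$, all the indicators vanish with probability at least $1-np_j$. Both errors then equal $f(0)-f(p_j)=O(p_j)$. The case $p_j>1/2$ is symmetric.

Consequently, $|r\,\mathbb ED_iD_j-\mathbb E\tilde D_i\tilde D_j|\le(r+1)C_n^2\,p_iq_i$ for $i<j$. Using (15) for the diagonal terms, we obtain
$$r\,\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\tilde\theta)\ \ge\ \Big(c_n-\frac{2(r+1)C_n^2\,\gamma}{1-\gamma}\Big)\sum_{i\ge1}\gamma^{2i}p_iq_i.$$
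Choose $\gamma$ so that the first factor is positive. If $P$ is not a point mass, some $p_i$ lies in $(0,1)$, so the sum is positive too. This proves (2). ∎
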